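# A short convergence proof for the inexact Noda iteration on a monotone matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of Liu's theorem that the inexact Noda iteration finds the smallest eigenvalue of an irreducible monotone matrix $A$. The setting is Liu's: the starting vector is positive, the first shift exceeds $\rho(A^{-1})$, and the relaxation factors are bounded by a constant less than one. We scale the inner linear system by the current iterate and apply Cramer's rule. This bounds the characteristic polynomial of $A^{-1}$ at the current shift by a constant times the decrease of the shift, and convergence follows. The proof needs no Perron–Frobenius theory and also covers reducible monotone matrices. For irreducible matrices, we then deduce the convergence of the approximate eigenvectors and a global linear rate for the shifts.

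## 1. Introduction

Monotone matrices, that is, real nonsingular matrices with a non-negative inverse, occur in discretized elliptic problems and include all nonsingular $M$-matrices. For such a matrix $A\in\mathbb R^{n\times n}$, we consider the computation of the smallest eigenvalue
$$\sigma_{\min}(A)=\min\{|\mu| : \mu \text{ is an eigenvalue of } A\}=\rho(A^{-1})^{-1},$$
where $\rho(\cdot)$ is the spectral radius.

In 1971, Noda [12] proved the convergence of a shifted inverse iteration for the spectral radius of an irreducible non-negative matrix. Its iterates stay positive, and Elsner [2] showed that it converges quadratically. Jia, Lin and Liu [5] allowed the inner linear systems to be solved inexactly. Liu [7] designed an inexact Noda iteration (INI) for monotone matrices, with a relaxed update of the shifts $\lambda_k$ that avoids products with $A^{-1}$. The Main Theorem of that paper [7, Theorem 3] states that, for irreducible $A$, the shifts decrease and $\lambda_k^{-1}\to\sigma_{\min}(A)$.

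The proof in [7] follows [5] and is by contradiction. If the shifts stall above $\rho(A^{-1})$, then the inner solutions are bounded, and so the smallest component of the iterate tends to zero. A block triangular form of $A^{-1}$ and a series of angle estimates are then combined with Elsner's theorem. That theorem concerns the exact iteration, so its use along the inexact iterates, through [7, (36)], would need further justification.

Later work on Noda-type methods uses compactness instead of angles; see, for example, [8, 9, 10]. Adapted to INI, this gives the simplest earlier argument that we know. One again supposes that the shifts stall, bounds the inner solutions, and finds that the smallest component tends to zero. One then extracts a convergent subsequence of iterates and shows from irreducibility that its limit has no zero component.

In this paper, we replace these steps by one application of Cramer's rule. It gives
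$$\bigl(\lambda_k-\rho(A^{-1})\bigr)^n\le C\,(\lambda_k-\lambda_{k+1}),\qquad k\ge1,$$
with an explicit constant $C$. The right-hand side tends to zero because the shifts decrease and are bounded below. The argument is direct, and it uses no eigenvector, subsequence or irreducibility assumption. Small components of the iterates cause no difficulty, because a diagonal scaling removes them from the estimate.

The tools are classical. Diagonal scaling is the usual proof of Collatz's bound [1]; see [4, Section 8.1]. Bounds for the inverse of a matrix in terms of its determinant and norm appear in Kato [6] and Schäffer [13]. Estimating the distance to the spectrum by a determinant is familiar from eigenvalue perturbation theory [3]. Our Lemma 1 is essentially [7, Lemma 3] together with an inequality from its proof, and we prove it in full. Our contribution is to apply these tools to the scaled inner system, which we have not seen done for the Noda iteration.

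Section 2 fixes the notation and states the algorithm. Section 3 proves the one basic property that we need. Section 4 contains the proof of the Main Theorem, followed by the convergence rates, and Section 5 concludes.

## 2. Preliminaries and Notation

Inequalities, absolute values and quotients $\mathbf w/\mathbf v$ of vectors are taken componentwise. We write $\min(\mathbf v)$ and $\max(\mathbf v)$ for the extreme components of $\mathbf v$, and $\|\cdot\|$ for the $2$-norm. Throughout, $A\in\mathbb R^{n\times n}$ is monotone, and
$$B=A^{-1}\ge0,\qquad \rho=\rho(B)=\sigma_{\min}(A)^{-1}>0,\qquad \mathrm{sep}(0,A)=\|B\|^{-1}.$$

### 2.1. Diagonal scaling

Let $\mathbf v>\mathbf 0$ and $D=\mathrm{diag}(\mathbf v)$. The matrix $P=[p_{ij}]=D^{-1}BD$ is non-negative and similar to $B$, and its row sums are the components of $B\mathbf v/\mathbf v$. Hence
$$B\mathbf v\le\lambda\mathbf v\quad\Longrightarrow\quad 0\le p_{ij}\le\lambda\ \text{ for all } i,j,\quad\text{and}\quad \rho\le\|P\|_\infty\le\lambda. \tag{1}$$

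### 2.2. The inexact Noda iteration

The following is [7, Algorithm 2], where the shifts are written $\overline\lambda_k$.

**Algorithm 1 (INI).** Take $\lambda_0>\rho$, a unit vector $\mathbf x_0>\mathbf 0$ and a constant $0\le\gamma<1$. For $k=0,1,2,\dots$, choose a relaxation factor $\gamma_k\in[0,\gamma]$ and do the following.

1. Find $\mathbf y_{k+1}$ such that
$$(\lambda_kA-I)\,\mathbf y_{k+1}=A\mathbf x_k+\mathbf f_k,\qquad \|\mathbf f_k\|\le\gamma_k\,\mathrm{sep}(0,A)\min(\mathbf x_k). \tag{2}$$
2. Set $\mathbf x_{k+1}=\mathbf y_{k+1}/\|\mathbf y_{k+1}\|$.
3. Set
$$\lambda_{k+1}=\lambda_k-(1-\gamma_k)\min\left(\frac{\mathbf x_k}{\mathbf y_{k+1}}\right). \tag{3}$$

Since we study convergence, we omit the stopping tolerance. If some $\lambda_k$ equals $\rho$, then the eigenvalue has been found exactly and the iteration ends. In that case a limit means the final value.

The condition $\lambda_0>\rho$ enters [7] through its Lemma 3, and it cannot be omitted. For instance, if $A=[1]$, $\lambda_0<1$ and $\gamma_0=0$, then $\lambda_1=1>\lambda_0$.

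## 3. A basic property of the relaxation strategy

Put $\mathbf z_k=\mathbf x_k+B\mathbf f_k$. The tolerance in (2) gives $\|B\mathbf f_k\|\le\gamma_k\min(\mathbf x_k)$, and hence $|B\mathbf f_k|\le\gamma_k\mathbf x_k$. Multiplying the equation in (2) by $B$, we obtain
$$(\lambda_kI-B)\,\mathbf y_{k+1}=\mathbf z_k,\qquad (1-\gamma_k)\,\mathbf x_k\le\mathbf z_k\le(1+\gamma_k)\,\mathbf x_k. \tag{4}$$

**Lemma 1.** *If $\mathbf x_k>\mathbf 0$ and $\lambda_k>\rho$, then*
$$\mathbf x_{k+1}>\mathbf 0,\qquad B\mathbf x_{k+1}\le\lambda_{k+1}\mathbf x_{k+1},\qquad \lambda_k>\lambda_{k+1}\ge\rho .$$

*Proof.* Since $\mathbf z_k>\mathbf 0$ and $\lambda_k>\rho$, the Neumann series gives $\mathbf y_{k+1}=\sum_{j\ge0}\lambda_k^{-j-1}B^j\mathbf z_k>\mathbf 0$. Thus $\mathbf x_{k+1}>\mathbf 0$, and $\lambda_{k+1}<\lambda_k$ by (3). From (3) and (4),
$$(\lambda_k-\lambda_{k+1})\,\mathbf y_{k+1}\le(1-\gamma_k)\,\mathbf x_k\le\mathbf z_k=\lambda_k\mathbf y_{k+1}-B\mathbf y_{k+1}.$$
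Therefore $B\mathbf x_{k+1}\le\lambda_{k+1}\mathbf x_{k+1}$, and (1) gives $\lambda_{k+1}\ge\rho$. ∎

By induction, Lemma 1 applies at every step of Algorithm 1.

## 4. Convergence Analysis for INI

Section 4.1 proves the Main Theorem. Section 4.2 draws some consequences for irreducible matrices and is not needed for that proof.

### 4.1. Global Convergence

**Theorem 1 (Main Theorem).** *Let $A\in\mathbb R^{n\times n}$ be a monotone matrix, irreducible or not, and let $\{\lambda_k\}$ be generated by Algorithm 1. Then $\{\lambda_k\}$ is strictly decreasing and*
$$\lim_{k\to\infty}\lambda_k^{-1}=\sigma_{\min}(A).$$
*Moreover, at every step $k\ge1$,*
$$(\lambda_k-\rho)^n\le|\det(\lambda_kI-B)|\le C\,(\lambda_k-\lambda_{k+1}),\qquad C=\frac{2\,n!\,\lambda_0^{\,n-1}}{1-\gamma}. \tag{5}$$

*Proof.* Let $k\ge1$, $D=\mathrm{diag}(\mathbf x_k)$ and $P=D^{-1}BD$. Multiplying the equation in (4) by $D^{-1}$ gives
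$$(\lambda_kI-P)\,\frac{\mathbf y_{k+1}}{\mathbf x_k}=\frac{\mathbf z_k}{\mathbf x_k}.$$
By Lemma 1 we have $B\mathbf x_k\le\lambda_k\mathbf x_k$, so by (1) every entry of $\lambda_kI-P$ has modulus at most $\lambda_k\le\lambda_0$. By (4), the components of the right-hand side lie in $[0,2]$. Each numerator in Cramer's rule is therefore a sum of $n!$ terms of modulus at most $2\lambda_0^{n-1}$. The denominator is $\det(\lambda_kI-P)=\det(\lambda_kI-B)$. Hence
$$|\det(\lambda_kI-B)|\,\max\left(\frac{\mathbf y_{k+1}}{\mathbf x_k}\right)\le2\,n!\,\lambda_0^{\,n-1}. \tag{6}$$
By (3), the maximum equals $(1-\gamma_k)/(\lambda_k-\lambda_{k+1})$, which proves the second inequality in (5). The first holds because $|\lambda_k-\mu|\ge\lambda_k-\rho\ge0$ for every eigenvalue $\mu$ of $B$.

By Lemma 1, the shifts decrease strictly and are bounded below by $\rho$. So either the iteration ends at $\rho$, or $\lambda_k-\lambda_{k+1}\to0$ and (5) gives $\lambda_k\to\rho=\sigma_{\min}(A)^{-1}$. ∎

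**Remark.** The same proof applies to the iteration of Jia, Lin and Liu [5, Algorithm 2] for a non-negative matrix $B$. There (4) holds with $\gamma_k=\gamma$, and the update is
$$\lambda_{k+1}=\max\left(\frac{B\mathbf x_{k+1}}{\mathbf x_{k+1}}\right)=\lambda_k-\min\left(\frac{\mathbf z_k}{\mathbf y_{k+1}}\right).$$
The inequality $B\mathbf x_{k+1}\le\lambda_{k+1}\mathbf x_{k+1}$ now holds by definition, and the maximum in (6) is at least $(1-\gamma)/(\lambda_k-\lambda_{k+1})$. Thus (5) holds and $\lambda_k\to\rho(B)$. The componentwise tolerance in (4) is therefore enough for convergence, without the stronger tolerances imposed in [5, Section 4].

### 4.2. Convergence Rates

Now let $A$ be irreducible. Then $B$ is irreducible too, since inversion preserves block triangular form. By the Perron–Frobenius theorem [4, Theorem 8.4.4; 11, Chapter 8], $\rho$ is an algebraically simple eigenvalue of $B$, and there are positive vectors $\mathbf x$ and $\mathbf u$ with
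$$B\mathbf x=\rho\,\mathbf x,\qquad \mathbf u^TB=\rho\,\mathbf u^T,\qquad\|\mathbf x\|=1.$$
In particular, (4) has no solution when $\lambda_k=\rho$, because $\mathbf u^T\mathbf z_k>0$. So our convention of ending the iteration at $\rho$ excludes no run of the algorithm in [7].

Let $\mu_2,\dots,\mu_n$ be the other eigenvalues of $B$, and put $\varepsilon_k=\lambda_k-\rho$. Part (iii) of the next theorem recovers the asymptotic convergence factor of [7, Theorem 4].

**Theorem 2.** *Let $A$ be an irreducible monotone matrix. Then Algorithm 1 has the following properties.*

*(i) $\lim_{k\to\infty}\mathbf x_k=\mathbf x$.*

*(ii) At every step $k\ge1$, we have $\varepsilon_{k+1}\le q\,\varepsilon_k$, where $q=1-C^{-1}\prod_{j=2}^n|\rho-\mu_j|<1$.*

*(iii) If the iteration does not end, then*
$$\frac{\varepsilon_{k+1}}{\varepsilon_k}\le\frac{2\gamma_k}{1+\gamma_k}+o(1)\qquad(k\to\infty).$$
*In particular, the shifts converge superlinearly if $\gamma_k\to0$.*

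*Proof.* (i) Let $\mathbf v$ be an accumulation point of $\{\mathbf x_k\}$, or the last iterate if the iteration ends. It is a non-negative unit vector, and $\rho\mathbf v-B\mathbf v\ge\mathbf 0$ by Lemma 1 and Theorem 1. Since $\mathbf u^T(\rho\mathbf v-B\mathbf v)=0$ and $\mathbf u>\mathbf 0$, we get $B\mathbf v=\rho\mathbf v$, and so $\mathbf v=\mathbf x$. As $\{\mathbf x_k\}$ is bounded, (i) follows.

(ii) Since $\operatorname{Re}\mu_j\le\rho\le\lambda_k$, we have $|\rho-\mu_j|\le|\lambda_k-\mu_j|$. Hence (5) gives
$$\varepsilon_k\prod_{j=2}^n|\rho-\mu_j|\le|\det(\lambda_kI-B)|\le C\,(\varepsilon_k-\varepsilon_{k+1}).$$
The product is positive because $\rho$ is simple.

(iii) Multiplying (4) by $\mathbf u^T$ gives $\varepsilon_k\|\mathbf y_{k+1}\|\,\mathbf u^T\mathbf x_{k+1}\le(1+\gamma_k)\,\mathbf u^T\mathbf x_k$. Together with (3), this yields
$$1-\frac{\varepsilon_{k+1}}{\varepsilon_k}=\frac{1-\gamma_k}{\varepsilon_k\|\mathbf y_{k+1}\|}\min\left(\frac{\mathbf x_k}{\mathbf x_{k+1}}\right)\ge\frac{1-\gamma_k}{1+\gamma_k}\cdot\frac{\mathbf u^T\mathbf x_{k+1}}{\mathbf u^T\mathbf x_k}\cdot\min\left(\frac{\mathbf x_k}{\mathbf x_{k+1}}\right).$$
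The last two factors tend to $1$, because $\mathbf x_k\to\mathbf x>\mathbf 0$. ∎

## 5. Conclusions

We have derived the global convergence of INI from two facts. The relaxed update maintains $B\mathbf x_k\le\lambda_k\mathbf x_k$ for $k\ge1$. This inequality bounds the entries of the scaled inner system, so by Cramer's rule the shift can decrease by a small amount only when it is close to $\rho$. The argument applies to every monotone matrix, provided that $\mathbf x_0>\mathbf 0$, $\lambda_0>\rho$ and $0\le\gamma_k\le\gamma<1$. The constant $C$ is crude and is not meant to predict iteration counts. For irreducible matrices, Theorem 2(iii) is the better guide to the eventual speed.
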